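\documentclass[a4paper]{llncs}
\usepackage{amsmath,latexsym}

\begin{document}

\title{A Short Proof of the $W[1]$-Hardness of Associative and
Associative-Commutative Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Akutsu, Tamura, and Takasu proved, by two separate reductions, that
associative matching and associative-commutative matching are $W[1]$-hard
when parameterized by the number of variables.
This note obtains both results from one reduction from the clique problem.
The reduction uses two binary function symbols and one constant.
It is correct provided that the first symbol is associative, whichever of
the other three associative and commutative laws hold.
Its correctness follows from an explicit substitution and a single invariant.
\end{abstract}

\section{Introduction}

\emph{Unification}, the solving of equations between terms, is a basic step
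in automated deduction and logic programming \cite{knight89}.
Its one-sided form, in which the second term has no variables, is known as
\emph{matching}.
The answer depends on the laws that the function symbols obey.
For instance, $f(x,c)$ does not match $f(a,f(b,c))$ as it stands, but if $f$ is
associative then $f(a,b)$ is a solution for $x$.

Without such laws, unification takes linear time \cite{paterson78}, whereas
associative matching and associative-commutative matching are NP-complete
\cite{benanav87}.
Akutsu, Tamura, and Takasu took the number of variables as a parameter.
Their main result is that both problems are $W[1]$-hard: the former even for a
fixed alphabet, and the latter even when all function symbols are associative
and commutative \cite[Thms.~4 and~8]{akutsu13}.\footnote{A journal version,
with Jansson, appeared as \cite{akutsu17}. Our comparisons refer to
\cite{akutsu13}. The algorithms and the edit distance results of these papers
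are not treated here.}
They reduce from the longest common subsequence problem, whose hardness
needs a reduction of its own \cite{bodlaender95}.
Since commutativity destroys the order of letters, the two cases receive
different constructions.

With one associative symbol and any number of constants, matching becomes the
problem of matching string patterns with variables.
Fernau, Schmid, and Villanger showed this problem to be $W[1]$-hard
\cite{fernau16} (see also \cite{manea19,stephan11}).
The shortest proof we know, and the work closest to ours, is due to Bulteau,
Fellows, Komusiewicz, and Rosamond \cite[Thm.~5]{bulteau21}.
They list the edges of a graph in lexicographic order, with distinct
separators between them.
The pattern consists of the pairs $x_ix_j$, surrounded by variables that
absorb the unused edges.
They then count occurrences to keep separators out of the $x_i$, and compare
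lengths to force each $x_i$ to be one vertex.
Their alphabet grows with the graph, so a fixed alphabet requires a further
encoding.
The proof also does not extend to a commutative product, where the list would
retain only the degrees of the vertices.

In this note, one construction over the fixed alphabet $\{f,g,a\}$ shows that
(i) associative matching and
(ii) associative-commutative matching
are $W[1]$-hard in the number of variables.
A small change also shows that
(iii) under the exponential time hypothesis, associative-commutative matching
with $p$ variables and input size $N$ cannot be solved in
$\varphi(p)N^{o(p)}$ time for any computable $\varphi$.
For (i) and (ii), the only result we use without proof is the
$W[1]$-hardness of the clique problem.

Looking up pairs of variables in a list of edges is taken from the work on
strings, and one copy of the list per pair appears in
\cite[Thm.~9]{bulteau21}.
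Unary numbers and the use of a second function symbol as a barrier both
appear in \cite{akutsu13}.
What we add is the observation that, once each edge is enclosed in its own
occurrence of $g$, none of the laws can create a new edge.
The proof then needs no ordering of the edges, no distinct separators, no
counting argument, and no separate encoding step.
The associative-commutative case needs no proof of its own.

\section{Unification}

Throughout, $\Sigma=\{f,g,a\}$, where $f$ and $g$ are binary and $a$ is a
constant.
A \emph{term} is a variable, the constant $a$, or an expression $f(s,t)$ or
$g(s,t)$ with terms $s$ and $t$.
A \emph{substitution} $\theta$ assigns terms to variables, and $t\theta$ is
the result of making all these replacements in $t$ at once.
For $h\in\{f,g\}$, the associative and commutative \emph{laws} are
\[
A_h:\ h(x,h(y,z))=h(h(x,y),z),
\qquad
C_h:\ h(x,y)=h(y,x).
\]
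Fix a set $\mathcal{L}$ of these laws.
A \emph{step} replaces a subterm that is an instance of either side of a law in
$\mathcal{L}$ by the corresponding instance of the other side.
We write $s\approx t$ if a finite sequence of steps leads from $s$ to $t$.
Unification modulo $\mathcal{L}$ asks, given $t_1$ and $t_2$, whether
$t_1\theta\approx t_2\theta$ for some $\theta$.
Matching is the case of a variable-free $t_2$, so its hardness carries over to
unification.

We write $f$ as a product.
Thus $s_1s_2\cdots s_r$, for $r\geq 1$, stands for
$f(s_1,f(s_2,\ldots,s_r))$, and $a^u$ is the product of $u$ copies of $a$.
When $A_f\in\mathcal{L}$, the bracketing of a product does not matter up to
$\approx$.
A term built from $f$ and $a$ alone is a \emph{numeral}, and its \emph{value}
is the number of occurrences of $a$ in it.

The \emph{clique problem} asks whether a simple undirected graph has $k$
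pairwise adjacent vertices.
It is $W[1]$-hard with parameter $k$ \cite{downey95}.

\section{Associative Unification}

We now assume that $f$ is associative.
The choice $\mathcal{L}=\{A_f,A_g\}$ below gives \cite[Thm.~4]{akutsu13}, and
$\mathcal{L}=\{A_f\}$ gives its variant with an ordinary function symbol.

\begin{theorem}
Let $\mathcal{L}$ be any subset of $\{A_f,C_f,A_g,C_g\}$ that contains $A_f$.
Then matching over $\{f,g,a\}$ modulo $\mathcal{L}$, parameterized by the
number of variables, is $W[1]$-hard.
\label{thm:main}
\end{theorem}
\begin{proof}
Let $(G,k)$ be an instance of the clique problem, with vertices $1,\ldots,n$
and $2\leq k\leq n$.
Put
\[
w = a\,\Bigl(\prod_{(u,v)} g(a^u,a^v)\Bigr)\,a,
\]
where $(u,v)$ runs, in any order, over the ordered pairs of adjacent vertices
($w=aa$ if there are none).
The matching instance is
\[
t_1=\prod_{1\leq i<j\leq k} \bigl(y_{ij}\;g(x_i,x_j)\;z_{ij}\bigr),
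\qquad
t_2=\prod_{1\leq i<j\leq k} w.
\]
It has $k^2$ variables and size $O(k^2n^3)$, and is built in polynomial time.
It remains to show that $G$ has a $k$-clique iff $t_1\theta\approx t_2$ for
some $\theta$.

Suppose that $v_1,\ldots,v_k$ form a clique, and set $x_i\theta=a^{v_i}$.
For $i<j$, the term $g(a^{v_i},a^{v_j})$ is a factor of $w$.
Let $y_{ij}\theta$ and $z_{ij}\theta$ be the products of the factors before
and after it.
Both are nonempty, as $w$ begins and ends with $a$.
By $A_f$, every block $(y_{ij}\,g(x_i,x_j)\,z_{ij})\theta$ is equivalent to
$w$, so $t_1\theta\approx t_2$.

For the converse, call a term \emph{valid} if the two arguments of every
occurrence of $g$ are numerals whose values are adjacent in $G$.
The term $t_2$ is valid, and any step applied to a valid term yields a valid
term:
\begin{itemize}
\item $A_f$ or $C_f$, applied inside an argument of $g$, turns a numeral into
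a numeral of the same value. Applied elsewhere, it only moves the subterms
with root $g$, leaving each of them intact.
\item $C_g$ exchanges two arguments, and adjacency is symmetric.
\item $A_g$ is not applicable, because no $g$ lies below another.
\end{itemize}
Hence, if $t_1\theta\approx t_2$, then $t_1\theta$ is valid.
It contains $g(x_i\theta,x_j\theta)$ for all $i<j$, so
$x_1\theta,\ldots,x_k\theta$ are numerals with pairwise adjacent values.
These values are distinct because $G$ has no loops, and so they form a
$k$-clique.
\qed
\end{proof}

\begin{example}
Let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$.
For $k=2$, we have $t_1=y_{12}\,g(x_1,x_2)\,z_{12}$, and the clique $\{2,3\}$
gives the match
\[
t_2=w\approx
\underbrace{a\;g(a,a^2)\;g(a^2,a)}_{y_{12}}\;
\underbrace{g(a^2,a^3)}_{g(x_1,x_2)}\;
\underbrace{g(a^3,a^2)\;a}_{z_{12}}.
\]
For $k=3$, we have $t_2=www$.
A match would give $x_1,x_2,x_3$ the values $1,2,3$ in some order.
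This is impossible, since no sequence of steps from $t_2$ produces a $g$ whose
arguments have the values $1$ and $3$.
\end{example}

\section{Associative-Commutative Unification}

Taking all four laws in Thm.~\ref{thm:main} gives \cite[Thm.~8]{akutsu13},
here with a fixed alphabet.

\begin{corollary}
Matching over $\{f,g,a\}$, where both $f$ and $g$ are associative and
commutative, is $W[1]$-hard when parameterized by the number of variables.
\label{cor:ac}
\end{corollary}

When $f$ is commutative, one variable can absorb all unused factors.
This lowers the number of variables from $k^2$ to $k+1$ and yields a bound on
the running time.
We use the following result of Chen, Huang, Kanj, and Xia \cite{chen06}:
under the exponential time hypothesis (ETH), the clique problem on $n$
vertices has no $\varphi(k)n^{o(k)}$ time algorithm for any computable
$\varphi$.

\begin{corollary}
Assume ETH.
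The problem of Cor.~\ref{cor:ac} has no $\varphi(p)N^{o(p)}$ time algorithm
for any computable $\varphi$, where $p$ is the number of variables and $N$ is
the total size of the two terms.
\end{corollary}
\begin{proof}
In the proof of Thm.~\ref{thm:main}, keep $t_2$ and replace $t_1$ by
\[
t_1'=y\prod_{1\leq i<j\leq k}g(x_i,x_j).
\]
Given a clique, define $\theta$ as before and let $y\theta$ be the product of
all the terms $y_{ij}\theta$ and $z_{ij}\theta$.
Then $t_1'\theta\approx t_1\theta\approx t_2$ by $A_f$ and $C_f$.
The converse is unchanged, since it used only that the first term contains
every $g(x_i,x_j)$.
Now $p=k+1$ and $N=O(n^5)$, so an algorithm as in the statement would solve
the clique problem in $\varphi(k+1)n^{o(k)}$ time.
\qed
\end{proof}

\end{document}
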